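# Representing a Random ReLU Network with Fewer Layers Takes Exponential Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every continuous piecewise-linear function is represented by a ReLU network with two hidden layers, so additional layers can only save neurons. Exponential savings between adjacent depths have been known only for specially constructed functions. We prove that they are typical. For fixed $L$, a randomly initialized ReLU network with $n$ inputs, width $n$ and $L+1$ hidden layers computes, with probability $1-e^{-\Omega(n)}$, a function that needs width $2^{\Omega(n)}$ in any representation with $L$ hidden layers. The shallower network may use arbitrary real weights, skip connections and maxima of any arity. The same method separates adjacent depths, up to nearly $n$, by functions with weights $0,\pm1$. It also gives a nearly optimal lower bound for shortest paths at every constant depth.

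**Index Terms**

Continuous piecewise linear functions, neural networks, depth separation, random initialization, ReLU activation function.

## I. Introduction

A continuous piecewise-linear (CPWL) function $F\colon\mathbb R^n\to\mathbb R$ has several shallow representations. It is a linear combination of maxima of at most $n+1$ affine functions [1], and the least possible arity is determined by the jumps of $\nabla F$ along flags of affine subspaces [2]. It is also a ReLU network of logarithmic depth [3], and in fact two hidden layers suffice [4], [5]. These results settle the minimal depth of $F$ when the number of neurons is unrestricted.

When neurons are counted, depth can help exponentially [6], [7]. Safran [8] recently separated all adjacent depths, even for approximation in $L_2$, by a construction with exponentially large parameters. For a well-scaled function, he separated three hidden layers from two in exact representation.

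All these functions are designed to be hard. The standard certificate of hardness, a large number of pieces along a line, is absent in typical networks: at random initialization, the expected number of pieces along a fixed segment is linear in the number of neurons [9]. Depth efficiency holds almost surely for certain arithmetic circuits [10], but this statement fails for their rectifier analogues [11]. The layers of a generic ReLU network can often be recognized from its tessellation [12], which can exclude shallower representations with generic parameters [13]. By [4], [5], shallower representations with special parameters always exist. This raises the question: *how wide must a shallower representation of a typical network be?*

We show that it must be exponentially wide. Consider a Gaussian network with $n$ inputs, width $n$ and more than $L$ hidden layers. By Theorem III.3, with probability at least $1-\exp(-n/C_0^L)$, every representation with $L$ hidden layers has width at least $2^{n/C_0^L}$, where $C_0$ is an absolute constant. Theorem IV.1 gives an explicit separation of $L+1$ layers from $L$ layers, with weights $0,\pm1$ and lower bound $2^{\Omega(n/(L\log n))}$. Theorem IV.2 gives the bound $2^{\Omega(n^{1/L})}$ for shortest paths on $n$ vertices. Counting pieces along a line cannot give more than $n^{O(\log n)}$ for that problem [14].

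As in [2], we examine $F$ near generic points of nested strata of its tessellation. We ask how many hyperplanes are needed to cover these strata. The idea of removing a first layer on a region where it is affine is taken from Safran [15], see also [8]. The main new step is to find, in a random network, a single point at which the removal can be repeated for every layer.

Section II develops the covering criterion. Section III applies it to random networks, and Section IV to explicit functions.

**Example I.1.** Fix $m\ge1$ and let $G_0(y_1,y_2):=\min(y_1,y_2)$. Obtain $G_{k+1}$ from $G_k$ by substituting, for every variable $y_e$,

$$y_e=\sum_{i=1}^m\min(x_{e,i,0},\,x_{e,i,1}). \tag{1}$$

The function $G_k$ has $2(2m)^k$ variables and $k+1$ layers of minima. Near the origin, $G_1$ breaks along more than $4^m$ hyperplanes, and a network with one layer has to contain all of them. The function $G_2$ repeats this singularity along many subspaces, one for each way of resolving the minima in (1). A hyperplane contains at most a fraction $2^{-m}$ of these subspaces. Hence a first layer with fewer than $2^m$ neurons is affine near some copy of the singularity, and the second layer has to produce that copy alone.

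## II. Singular sets

We write $z^+:=\max(0,z)$, coordinatewise for vectors. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Our lower bounds hold in the following model.

**Definition II.1.** A *network of depth $L$* consists of $L$ layers of units. A unit computes the maximum of finitely many arguments, each an affine function of the input and of the units in earlier layers. The output is an affine function of the input and of all units. The *width* of a layer is the sum of $\binom r2$ over its units, where $r$ is the arity of the unit. The width of the network is the largest width of a layer.

For $U\subseteq\mathbb R^n$, let $w_L(F,U)$ be the least $s$ such that $F|_U$ is a pointwise limit of a sequence of networks of depth $L$ and width at most $s$.

A ReLU network with $L$ hidden layers of at most $s$ neurons has depth $L$ and width at most $s$. If $s<w_L(F,U)$, then no such network represents $F$ on $U$. Moreover, their uniform errors on $U$ are bounded away from zero, however large the weights are.

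**Definition II.2.** Let $F$ be a CPWL function and let $s\in\mathbb N$. The *singular sets* of $F$ are defined recursively. The set $\Sigma_0^s(F)$ consists of the points that have no neighborhood on which $F$ is affine. The set $\Sigma_{k+1}^s(F)$ consists of the points that have no neighborhood $V$ for which $\Sigma_k^s(F)\cap V$ is contained in a union of $s$ hyperplanes.

**Lemma II.3.** *If $U$ is open and meets $\Sigma_L^s(F)$, then $w_L(F,U)>s$.*

*Proof.* Suppose that $F|_U$ is a limit of networks of depth $L$ and width at most $s$. We show by induction that $U\cap\Sigma_L^s(F)=\emptyset$.

Base: For $L=0$, the function $F|_U$ is a pointwise limit of affine functions, and so it is affine.

Step: In each network, list the non-constant differences of two arguments of a first-layer unit. Pad the list to length $s$ with the constant $1$, and scale all coefficient vectors to length one. Along a subsequence, the lists converge to $s$ non-zero affine functions. Their zero sets are hyperplanes or empty.

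Let $q\in U$ lie outside these zero sets, and take a closed ball in $U$ around $q$ that avoids them. From some index on, no difference changes sign on the ball. All first-layer units are then affine there and can be absorbed into the later layers. Thus $F$ is a limit of networks of depth $L-1$ near $q$, and $q\notin\Sigma_{L-1}^s(F)$. So $\Sigma_{L-1}^s(F)\cap U$ is covered by $s$ hyperplanes, which proves the claim. □

**Lemma II.4.** *Let $\pi\colon\mathbb R^n\to\mathbb R^d$ be a surjective affine map. If $F-G\circ\pi$ is affine on an open set $U$, then $\Sigma_k^s(F)\cap U=\pi^{-1}(\Sigma_k^s(G))\cap U$ for all $k$.*

*Proof.* The case $k=0$ holds because $\pi$ is open. Assume the statement for $k$, and let $p\in U$. A cover of $\Sigma_k^s(G)$ near $\pi(p)$ by hyperplanes pulls back to a cover of $\Sigma_k^s(F)$ near $p$.

Conversely, let $s$ hyperplanes cover $\Sigma_k^s(F)$ in an open ball $V\subseteq U$ around $p$. For $y\in\Sigma_k^s(G)\cap\pi(V)$, they cover a non-empty relatively open part of the fiber $\pi^{-1}(y)$. Hence one of them contains the whole fiber, and it is the preimage of a hyperplane through $y$. So at most $s$ hyperplanes cover $\Sigma_k^s(G)\cap\pi(V)$. □

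The next lemma passes from one singular set to the next. A *cone* is a set that is invariant under multiplication by positive scalars.

**Lemma II.5.** *Let $0\in\Sigma_k^s(G)$. For each $\sigma$ in a finite non-empty index set, let $O_\sigma$ be an open cone and let $\pi_\sigma$ be a surjective linear map. Assume that:*

(a) *$F-G\circ\pi_\sigma$ is affine on $O_\sigma$;*

(b) *$\ker\pi_\sigma$ meets $O_\sigma$;*

(c) *every non-zero linear form can be written as $\lambda^T\pi_\sigma$ for at most a fraction $1/N$ of the indices $\sigma$, where $N>s$.*

*Then $0\in\Sigma_{k+1}^s(F)$.*

*Proof.* By Lemma II.4, the set $\Sigma_k^s(F)$ contains $O_\sigma\cap\ker\pi_\sigma$. This set meets every open ball around $0$ in a non-empty relatively open part of $\ker\pi_\sigma$. If finitely many hyperplanes cover $\Sigma_k^s(F)$ near $0$, then each $\ker\pi_\sigma$ lies in one of them. The equation of that hyperplane has the form $\lambda^T\pi_\sigma=0$. By (c), at least $N$ hyperplanes are needed. □

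We now describe the singularity that we will find inside a random network.

**Definition II.6.** Let $m\ge1$, and put $m_k:=2^{L+1-k}m$ for $k=1,\dots,L+1$. An *$(L,m)$-cascade* is a function of $x=(x_1,\dots,x_{L+1})$, with $x_k\in\mathbb R^{m_k}$, of the form

$$G(x)=\sum_{k=1}^{L+1}c_k^Ty_k^+,\qquad y_k=x_k+\sum_{j<k}B_{kj}\,y_j^+. \tag{2}$$

We require that $c_{L+1}\neq0$. For each $j\le L$, we also require that all maximal minors of the matrix $B_j$ obtained by stacking $B_{j+1,j},\dots,B_{L+1,j}$ are non-zero.

Note that $B_j$ has $m_j-m$ rows and $m_j$ columns.

**Lemma II.7.** *If $G$ is an $(L,m)$-cascade and $s\le2^m$, then $0\in\Sigma_L^s(G)$.*

*Proof.* We use induction on $L$.

Base: For $L=0$, the function $c_1^Tx_1^+$ is not affine near $0$.

Step: For $\sigma\in\{\pm1\}^{m_1}$, let $O_\sigma$ be the set where $x_1$ has the sign vector $\sigma$. There we have $x_1^+=D_\sigma x_1$, with a diagonal $0/1$ matrix $D_\sigma$. Put

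$$\pi_\sigma(x):=(x_2,\dots,x_{L+1})+B_1D_\sigma x_1.$$

Let $G'$ be the $(L-1,m)$-cascade obtained by deleting the first block. Then $G-G'\circ\pi_\sigma$ is linear on $O_\sigma$. The kernel of $\pi_\sigma$ meets $O_\sigma$, because $x_1$ is unconstrained in it.

Fix a non-zero linear form, and suppose that it equals $\lambda^T\pi_\sigma$. Its coefficients at $x_2,\dots,x_{L+1}$ determine $\lambda$, and $\lambda\ne0$. Its coefficients at $x_1$ are $D_\sigma B_1^T\lambda$. By the condition on minors, $B_1^T\lambda$ has at least $m+1$ non-zero entries. The form determines $\sigma$ in all these positions. Hence Lemma II.5 applies with $N=2^{m+1}$. □

## III. Random networks

We consider ReLU networks with $n$ inputs and $K$ hidden layers of $n$ neurons:

$$h_0(x)=x,\qquad z_k(x)=W_kh_{k-1}(x)+b_k,\qquad h_k=z_k^+,\qquad F=a^Th_K. \tag{3}$$

The network is *random* if its parameters are independent centered Gaussians, with variance $2/n$ for the entries of $W_k$ and $a$, and variance $\beta^2$ for the biases. Here $0\le\beta\le1$, so the usual initialization with zero biases is included. Throughout this section, $1\le L<K$, and $U$ is the open ball of radius $2\sqrt n$ around the origin.

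A *pattern* specifies a set of *active* neurons in each hidden layer. The inputs form layer $0$. Given a pattern, the *transfer coefficient* from a node to a neuron in a later layer is a sum over all paths between them whose interior nodes are active. Each path contributes the product of its weights.

**Lemma III.1.** *The following holds for Lebesgue-almost all weights. Take a pattern with at least $r$ active neurons in each of the layers $1,\dots,L+1$. Take $r$ nodes of a layer $j$, and $r$ non-active neurons from the layers $j+1,\dots,L+1$. Then the $r\times r$ matrix of their transfer coefficients is invertible.*

*Proof.* There are finitely many choices, and for each of them the determinant is a polynomial in the weights. Join the $r$ nodes to the $r$ neurons by vertex-disjoint paths with active interior nodes. If the weights are $1$ on these paths and $0$ elsewhere, the matrix is a permutation matrix. So the polynomial is non-zero. □

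It remains to make many neurons in different layers vanish simultaneously. We use the following bound [16, Theorem II.13]. If $X$ is a $p\times q$ standard Gaussian matrix and $t\ge0$, then with probability at least $1-2e^{-t^2/2}$,

$$\sqrt p-\sqrt q-t\le|Xv|\le\sqrt p+\sqrt q+t\qquad\text{for all unit vectors }v. \tag{4}$$

We write $X\lesssim Y$ if $X\le C^LY$ for an absolute constant $C$. We put $\theta:=C_1^{-L}$, where $C_1$ is a sufficiently large absolute constant. The constants hidden in $\lesssim$ do not depend on $C_1$, so any fixed positive power of $\theta$ absorbs them.

A network with parameters $W_k',b_k'$ is *close* to (3) if $\|W_k'-W_k\|\le\theta^3$ and $|b_k'-b_k|\le\theta^3\sqrt n$ for all $k\le L+1$.

**Lemma III.2.** *Let $n\ge\theta^{-5}$. For $k=1,\dots,L+1$, fix a non-empty set $S_k$ of neurons in layer $k$, with $\mu:=\sum_k|S_k|\le\theta^4n$. Except with probability $\lesssim\exp(-\theta^4n/2)$, every network close to the random network has a relatively open convex polyhedron $\Pi$ with the following properties:*

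(a) *$\Pi$ meets $U$, and $\dim\Pi\ge n-\mu$;*

(b) *every entry of $z_1,\dots,z_{L+1}$ has constant sign on $\Pi$;*

(c) *on $\Pi$, for each $k\le L+1$, the entries of $z_k$ in $S_k$ vanish and at least $n/5$ entries are positive.*

*Proof.* The idea is to delete the outputs of the chosen neurons. This changes nothing at a point where they all vanish, and it makes their incoming weights independent of the rest of the network. The count of sign changes in Step 3 is of a kind used in the analysis of wide networks, see [17].

Let $P_k$ be the projection that sets the coordinates in $S_k$ to zero. Define the *pruned network* by

$$\hat h_0(x)=x,\qquad\hat z_k=W_k\hat h_{k-1}+b_k,\qquad\hat h_k=P_k\hat z_k^+\qquad(k\le L+1).$$

Let $\Phi\colon\mathbb R^n\to\mathbb R^\mu$ collect the entries of $\hat z_k$ in $S_k$, for all $k$. If $\Phi(x)=0$, then induction on $k$ gives $\hat z_k(x)=z_k(x)$. The maps $\hat h_k$ depend only on the rows of $W_k$ and $b_k$ outside $S_k$.

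Steps 1 and 2 impose $O(L^2)$ conditions, each of which fails with probability $O(\exp(-\theta^4n/2))$.

*Step 1: The pruned network at one point.* Fix $x_0$ with $|x_0|=\sqrt n$. Given the earlier layers, the entries of $\hat z_k(x_0)$ are independent centered Gaussians of variance $\nu_k^2:=2|\hat h_{k-1}(x_0)|^2/n+\beta^2$. A standard Gaussian exceeds $1/2$ with probability greater than $0.3$. By (4) and Chernoff's bound, we may assume that:

- $\|P_kW_k\|\le5$ and $|P_k\hat z_k(x_0)|\le2\nu_k\sqrt n$;
- at least $n/4$ entries of $\hat z_k(x_0)$ outside $S_k$ are at least $\nu_k/2$;
- at most $2\theta n$ entries outside $S_k$ have absolute value at most $\theta\nu_k$, and none is zero.

It follows that $\nu_k/3\le\nu_{k+1}\le3\nu_k$. Since $1\le\nu_1\le3$, we get $3^{-L}\le\nu_k\le3^{L+1}$ for all $k\le L+1$.

Let $M_k$ be the Jacobian of $\hat h_k$ at $x_0$. Then $M_0=I$ and $M_k=D_kW_kM_{k-1}$, where $D_k$ selects the positive entries of $\hat z_k(x_0)$ outside $S_k$. In particular, $\|M_k\|\lesssim1$. Fix a subspace $E_0$ of dimension $\lfloor n/16\rfloor$, and put

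$$E_k:=\{v\in E_{k-1}\mid M_{k-1}v\perp\hat h_{k-1}(x_0)\}.$$

Each step loses at most one dimension, so $\dim E_k\ge n/25$. Given the earlier layers, the restriction of $W_k$ to $\hat h_{k-1}(x_0)^\perp$ is independent of $D_k$. Apply (4) to $D_kW_k$ on the space $M_{k-1}E_k$, with $p\ge n/4$, $q\le n/16$ and $t=\sqrt n/8$. Since $\sqrt2/8>1/6$, we may assume that

$$|M_kv|\ge6^{-k}|v|\qquad\text{for all }v\in E_k. \tag{5}$$

*Step 2: The chosen neurons.* Condition on all rows and biases outside the sets $S_k$. Let $\Gamma_k$ consist of the rows of $W_k$ in $S_k$. These matrices are still independent and Gaussian. By (4), we may assume that

$$\|\Gamma_k\|\le5,\qquad|\Phi(x_0)|\le\rho:=3^{L+2}\theta^2\sqrt n.$$

If $Q$ is independent of $\Gamma_k$ and has rank at most $r$, then (4), applied on the column space of $Q$, gives

$$\|\Gamma_kQ\|\le\|Q\|\sqrt{2/n}\,(\sqrt\mu+\sqrt r+t) \tag{6}$$

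with probability at least $1-2e^{-t^2/2}$.

The Jacobian $A$ of $\Phi$ at $x_0$ consists of the row blocks $A_k=\Gamma_kM_{k-1}$. Let $p_k$ be the orthogonal projection onto $M_{k-1}E_{k-1}$, a space of dimension at least $n/25$. By (5), and by (4) with $t=\theta^2\sqrt n$, we may assume that

$$|A_k^Tu|\ge6^{-L}|p_k\Gamma_k^Tu|\ge6^{-L}|u|/5\qquad\text{for all }u.$$

For $j\neq k$, we use (6) with $Q=M_{k-1}A_j^T$ and the same $t$ to obtain $\|A_kA_j^T\|\lesssim\theta^2$. Thus the diagonal blocks of $AA^T$ dominate, and

$$\|(AA^T)^{-1}\|\lesssim1. \tag{7}$$

Put $N_k:=P_kW_kM_{k-1}$. A subscript $J$ will denote the rows in the index set $J$. We may also assume that

$$\|(N_kA^T)_J\|\lesssim\theta^{1/4}\qquad\text{whenever }|J|\le3\theta n. \tag{8}$$

Indeed, the transpose of the $j$-th block of this matrix is $\Gamma_jQ$, with $Q=M_{j-1}((N_k)_J)^T$ of rank at most $3\theta n$. Apply (6) with $t=2\theta^{1/4}\sqrt n$. The failure probability is at most $2\exp(-2\sqrt\theta\,n)$ for each $J$, and there are at most $(e/(3\theta))^{3\theta n}\le\exp(\sqrt\theta\,n)$ sets $J$.

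*Step 3: The linearization error.* Let $R:=A^T(AA^T)^{-1}$, so that $AR=I$ and $\|R\|\lesssim1$. Take any $u$ with $|u|\le2\rho$, and put $v:=Ru$ and $\delta_k:=N_kv$. Define

$$J_k:=\{i\notin S_k\mid|\delta_{k,i}|\ge|\hat z_{k,i}(x_0)|\}.$$

Since $|\delta_k|\lesssim\theta^2\sqrt n$, the number of indices with $|\delta_{k,i}|>\theta\nu_k$ is $\lesssim\theta^2n$, hence at most $\theta n$. By Step 1, it follows that $|J_k|\le3\theta n$. Now (7) and (8) give $|(\delta_k)_{J_k}|\lesssim\theta^{1/4}\rho$.

Let $e_k:=\hat h_k(x_0+v)-\hat h_k(x_0)-M_kv$. Then $e_0=0$ and

$$P_k\hat z_k(x_0+v)=P_k\hat z_k(x_0)+\delta_k+P_kW_ke_{k-1}.$$

For real $z$ and $\delta$, the number $(z+\delta)^+-z^+-\mathbf 1_{z>0}\,\delta$ has absolute value at most $|\delta|$, and it vanishes if $|\delta|<|z|$. Therefore

$$|e_k|\le5|e_{k-1}|+|(\delta_k)_{J_k}|,$$

and so $|e_k|\lesssim\theta^{1/4}\rho$. The blocks of $\Phi(x_0+v)-\Phi(x_0)-Av$ are $\Gamma_ke_{k-1}$. By the choice of $\theta$, we obtain

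$$|\Phi(x_0+Ru)-\Phi(x_0)-u|\le\rho/2\qquad\text{for all }|u|\le2\rho. \tag{9}$$

*Step 4: The zeros.* Take a close network, and mark its pruned maps by primes. On $U$ we have $|\hat h_k|\lesssim\sqrt n$, so induction on $k$ gives $|\hat z_k'-\hat z_k|\lesssim\theta^3\sqrt n$. In particular, $|\Phi'-\Phi|\le\rho/4$ on $U$. The points $x_0+Ru$ in (9) lie in $U$.

By (9) and continuity, for every sufficiently small $v_0\in\ker A$, the map

$$u\mapsto u-\Phi'(x_0+v_0+Ru)$$

sends the ball $|u|\le2\rho$ into itself. By Brouwer's theorem it has a fixed point, which gives a zero of $\Phi'$.

All these zeros lie in an open ball $V\subseteq U$ around $x_0$ of radius $\lesssim\theta^2\sqrt n$. On $V$ we have $|\hat z_k'(x)-\hat z_k(x_0)|\lesssim\theta^2\sqrt n$. Hence, of the entries that were at least $\nu_k/2$, only $\lesssim\theta^4n$ can fail to be positive. At least $n/5$ remain positive.

The zero set of $\Phi'$ is a finite union of relatively open convex polyhedra on which all signs are constant. The image of $R$ is orthogonal to $\ker A$. So the orthogonal projection of the zeros in $V$ onto $\ker A$ has non-empty interior in $\ker A$. Consequently, one of the polyhedra meets $V$ and has dimension at least $n-\mu$. On it, the pruned and the unpruned network agree. □

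**Theorem III.3.** *There is an absolute constant $C_0$ with the following property. Let $1\le L<K\le2^{n/2}$ and $n\ge C_0^L$. With probability at least $1-\exp(-n/C_0^L)$, the function $F$ of the random network (3) satisfies*

$$2^{n/C_0^L}\le w_L(F,U)\le4^{Kn}.$$

*In particular, every ReLU network with at most $L$ hidden layers that represents $F$ on $U$ has a layer with at least $2^{n/C_0^L}$ neurons.*

*Proof.* We begin with the lower bound. Put $m:=\lfloor\theta^4n/2^{L+1}\rfloor$, and let $S_k$ consist of the first $m_k=2^{L+1-k}m$ neurons of layer $k$. For $C_0$ large enough, we have $m\ge n/C_0^L\ge1$, and Lemma III.2 applies. Assume its conclusion and that of Lemma III.1. Take the polyhedron $\Pi$ of the random network itself, and choose $p\in\Pi\cap U$. Call a neuron of the first $L+1$ layers active if it is positive on $\Pi$.

On $\Pi$, every entry of $z_1,\dots,z_{L+1}$ agrees with an affine function whose gradient consists of its transfer coefficients from the inputs. Suppose that a neuron outside the sets $S_k$ vanishes on $\Pi$. Since $\mu+1\le n/5$, Lemma III.1 gives $\mu+1$ affine functions with independent gradients that vanish on $\Pi$. This contradicts $\dim\Pi\ge n-\mu$. So all other neurons of these layers keep their signs near $p$.

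Let $y_k$ consist of the entries of $z_k$ in $S_k$. Near $p$, we therefore have

$$y_k=\pi_k(x)+\sum_{j<k}B_{kj}\,y_j^+,$$

where $\pi_k$ is affine, $\pi_k(p)=0$, and $B_{kj}$ is the matrix of transfer coefficients from $S_j$ to $S_k$. By Lemma III.1, the map $\pi=(\pi_1,\dots,\pi_{L+1})$ is surjective, and the matrices $B_j$ have non-zero maximal minors.

The point $p$ depends only on the first $L+1$ layers, and $h_{L+1}(p)\ne0$. Except with probability at most $K2^{-n}$, each later layer has a positive entry and no zero entry at $p$. Then $F-c^Th_{L+1}$ is constant near $p$, for some vector $c$. For each possible pattern of the later layers, every entry of $c$ is a non-zero polynomial in their weights and in $a$. So almost surely $c$ has no zero entry.

It follows that, near $p$, the function $F$ is the sum of an affine function and $G\circ\pi$, where $G$ is an $(L,m)$-cascade. Lemmas II.7 and II.4 give $p\in\Sigma_L^s(F)$ for $s=2^m$. By Lemma II.3, $w_L(F,U)>2^m$. The total failure probability is at most $C^L\exp(-\theta^4n/2)+2^{-n/2}$ for an absolute constant $C$. This is at most $\exp(-n/C_0^L)$ when $C_0$ is large enough.

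For the upper bound, split all weights into positive and negative parts and use $(f-g)^+=\max(f,g)-g$. Layer by layer, this writes $F$ as a difference of two convex functions that are affine on every activation region. Each is a maximum of at most $2^{Kn}$ affine functions. This is a network of depth one and width at most $4^{Kn}$. □

Thus, for fixed $K$, the required width is at most $n$ at depth $K$ and is $2^{\Theta(n)}$ at every smaller positive depth. The lower bound also survives changes of the weights that are small in operator norm.

**Corollary III.4.** *Let $K=L+1$ and $n\ge C_0^L$. With probability at least $1-\exp(-n/C_0^L)$, the lower bound of Theorem III.3 holds for Lebesgue-almost every network close to the random one.*

*Proof.* Lemma III.2 covers all close networks simultaneously. The rest of the proof uses only Lemma III.1 and the fact that $a$ has no zero entry. □

## IV. Explicit functions

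The blocks of a cascade halve from layer to layer, which limits Theorem III.3 to logarithmic $L$. Error-correcting codes allow a much slower decrease.

**Theorem IV.1.** *Let $b:=\lceil\log_2(n+1)\rceil$, and suppose that $t:=\lfloor(n-1)/(Lb)\rfloor\ge1$. There is an explicit ReLU network with $n$ inputs, $L+1$ hidden layers of at most $2n$ neurons, weights in $\{0,\pm1\}$ and no biases, whose function $F$ satisfies $w_L(F,V)\ge4^t$ for every open neighborhood $V$ of $0$.*

*Proof.* Put $d_k:=n-ktb$ for $k=0,\dots,L$. The binary BCH code of length $2^b-1$ and designed distance $2t+1$ has redundancy at most $tb$, see [18]. Shortening it and passing to a subcode gives a code of length $d_{k-1}$, dimension $d_k$ and distance at least $2t+1$. After permuting coordinates, it has a generator matrix $(I\mid Y_k)$ with entries $0,1$.

Consider the real matrix $\Lambda_k:=(I\mid-Y_k)$. After deleting any $2t$ columns, it has full row rank modulo $2$, and hence over $\mathbb R$. So every non-zero vector in its real row space has more than $2t$ non-zero entries. No row of $Y_k$ is zero, so $(Y_k\mathbf 1,\mathbf 1)$ is a positive vector in $\ker\Lambda_k$.

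Let $\operatorname{abs}(x):=x^++(-x)^+$, and define

$$F_L(x):=\operatorname{abs}(x_1)\ \text{ on }\mathbb R^{d_L},\qquad F_{k-1}(x):=F_k(\Lambda_k\operatorname{abs}(x)),\qquad F:=F_0.$$

This is a network of the required kind. Let $s<4^t$. Clearly $0\in\Sigma_0^s(F_L)$. To pass from $F_k$ to $F_{k-1}$, we apply Lemma II.5 to the open orthants $O_\sigma$ and the maps $\pi_\sigma:=\Lambda_k\operatorname{diag}(\sigma)$. Property (a) is immediate, and the positive kernel vector gives (b).

For (c), suppose that $\xi\ne0$ and that $\operatorname{diag}(\sigma)\xi$ lies in the row space of $\Lambda_k$. Fix $2t$ positions in the support of $\xi$. If two such sign vectors agree elsewhere, then the corresponding vectors of the row space differ in at most $2t$ entries. They are therefore equal, and so are the sign vectors. Hence (c) holds with $N=4^t$. We obtain $0\in\Sigma_L^s(F)$, and Lemma II.3 finishes the proof. □

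The gap is superpolynomial whenever $L=o(n/\log^2n)$. Finally, we return to Example I.1.

**Theorem IV.2.** *Let $n\ge10^L$. Let $F$ be the distance between two fixed vertices of the complete directed graph on $n$ vertices, as a function on the set $X$ of non-negative edge lengths. Then*

$$2^{\lfloor n^{1/L}/10\rfloor}\le w_L(F,X)\le n^{2\lceil n^{1/L}\rceil}.$$

*The lower bound also holds for the optimal value of the $n\times n$ assignment problem with non-negative costs.*

*Proof.* Let $m:=\lfloor n^{1/L}/10\rfloor$ and $s<2^m$. We have $0\in\Sigma_0^s(G_0)$. To pass from $G_k$ to $G_{k+1}$, let $\sigma$ select one variable from each minimum in (1). Let $O_\sigma$ be the cone where each selected variable is smaller than its partner, and put $\pi_\sigma(x)_e:=\sum_ix_{e,i,\sigma(e,i)}$.

The point with selected coordinates $0$ and all other coordinates $1$ lies in $O_\sigma\cap\ker\pi_\sigma$. Given a non-zero linear form, fix a block $e$ in which it has a non-zero coefficient. If the form equals $\lambda^T\pi_\sigma$, then its support determines all $m$ selections in that block. Lemma II.5 now gives $0\in\Sigma_L^s(G_L)$. Since $G_L(\mathbf 1+x)=m^L+G_L(x)$, width at least $2^m$ is needed in every neighborhood of $\mathbf 1$.

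Read sums as series composition and minima as parallel composition. Then $G_L$ is the distance in an acyclic multigraph with $2(2m)^L$ edges. Subdivide each edge, giving one half length $0$. The resulting simple graph has at most $4(2m)^L+1\le n$ vertices. Give all other edges of the complete graph a large constant length. Then $F$ restricts to $G_L$ near $\mathbf 1$. Fixing inputs increases neither depth nor width, so the lower bound follows.

For the assignment problem, add isolated vertices until there are $n+1$ vertices. Index the rows by the vertices other than the sink, and the columns by those other than the source. Use the edge lengths as costs, cost $0$ for each pair $(v,v)$, and a large constant cost elsewhere. The graph is acyclic, so an assignment without large costs consists of one source–sink path and pairs $(v,v)$. The optimal value is again $G_L$ near $\mathbf 1$.

For the upper bound, let $r:=\lceil n^{1/L}\rceil$. Start with the matrix of edge lengths with zero diagonal. One layer computes the $r$-th min-plus power of a matrix, using $n^2$ minima of $n^{r-1}$ arguments each. Its width is at most $n^{2r}$. After $L$ layers we have all distances, because $r^L\ge n$. □

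These results concern exact representation and approximation to arbitrary accuracy. They give no lower bound at a prescribed constant error. The criterion also gives no superpolynomial bound for $\max(x_1,\dots,x_n)$, which breaks along only $\binom n2$ hyperplanes. We do not know whether Theorem III.3 extends beyond logarithmic $L$.

## References

[1] S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Trans. Inf. Theory*, 51(12):4425–4431, 2005.

[2] C. Koutschan, A. Ponomarchuk, and J. Schicho. Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421, 2024.

[3] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In *ICLR*, 2018.

[4] F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[5] J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

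[6] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[7] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

[8] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[9] B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. In *ICML*, 2019.

[10] N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: a tensor analysis. In *COLT*, 2016.

[11] N. Cohen and A. Shashua. Convolutional rectifier networks as generalized tensor decompositions. In *ICML*, 2016.

[12] D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. In *ICML*, 2020.

[13] M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. Preprint, 2026.

[14] D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley, 1980.

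[15] I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

[16] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pages 317–366. North-Holland, 2001.

[17] Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. In *ICML*, 2019.

[18] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
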